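\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}

\title{A short Lyapunov proof of the ultimate bounds for an adaptively controlled integrator chain with bounded uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Harmouche, Laghrouche and Chitour on the adaptive control of an integrator chain whose uncertainty bounds are unknown. The nominal feedback is assumed to have a homogeneous Lyapunov function satisfying a finite time decay inequality and a sign condition. One auxiliary function then gives global existence, return to the target set and the overshoot bound. The bound on the adaptive gain follows from its limited growth rate. When the assumptions hold globally, we recover the original overshoot constant, improve the gain constant, and show that both bounds hold after a finite time. The original local statement, in which the nominal closed loop is also homogeneous, follows by scaling.
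\end{abstract}

\section{Introduction}
A perturbed chain of integrators is the basic model of higher order sliding mode control. What a feedback can achieve on it depends on whether the size of the perturbation is available to the designer.

When it is available, the state can be driven to zero in finite time, for instance by the homogeneous controllers of Levant \cite{Levant}. Harmouche et al.\ \cite{HLC12,HLC} obtained such controllers by adding a sign term to a finite time stabilizer of the unperturbed chain, such as that of Hong \cite{Hong}.

When it is not available, the gain of the sign term must be adapted. Huang et al.\ \cite{Huang} used an increasing gain, and Plestan et al.\ \cite{Plestan} let the gain decrease near the sliding surface. For chains of any length, the main result of Harmouche et al.\ \cite[Theorem 3]{HLC} states that the state keeps coming back to a prescribed neighborhood of zero, and gives ultimate bounds on the state and on the gain. The later papers \cite{CHL,LHCOF} remove the overshoot by using barrier gains, so they concern other controllers.

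The simplest earlier proof of that theorem known to us is the original one. It derives a dissipation inequality and then makes three separate arguments. Reaching is obtained by contradiction, the overshoot is computed at the peak of a worst case trajectory, and the gain is followed through the rise and fall of a second worst case trajectory. The comparison of arbitrary solutions with these two trajectories is left implicit.

In this paper, we keep the dissipation inequality, which is rederived below, and replace the rest by two observations. First, one explicit function $W$ decreases whenever the state is outside the target set. This proves all the assertions about the state. Second, a large gain must have been large enough to reject the perturbation for a full settling time. The state is then at zero, so the gain is falling. No worst case trajectory or peak time is needed, and the term $2\bar\Phi$ in the gain bound of \cite{HLC} becomes $\bar\Phi$.

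Adding a squared gain error to a Lyapunov function is a classical device of adaptive control, used for sliding modes in \cite{Huang,Plestan}. The closest precedent for $W$ that we know is the function of Liao et al.\ \cite[Eq.~(9)]{Liao}, for relative degree one and another adaptation law. There too the overshoot is estimated by a separate worst case computation. We avoid that step by penalizing only a shortfall of the gain, and not an excess.

Section 2 states the hypotheses. Section 3 derives the dissipation inequality, which also settles the case of known bounds. Section 4 proves the adaptive theorem, and Section 5 concludes.

\section{Problem Formulation}
The plant has state $z\in\mathbb R^r$, input $u\in\mathbb R$, and equations
\begin{equation}\label{sys}
\dot z_i=z_{i+1}\quad(i<r),\qquad \dot z_r=\varphi(t)+\gamma(t)u.
\end{equation}

\noindent\textbf{(H1)} The functions $\varphi,\gamma$ are measurable, with $|\varphi|\le\bar\varphi$ and $\gamma_m\le\gamma\le\gamma_M$ for some positive constants $\bar\varphi,\gamma_m,\gamma_M$.

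\smallskip
The controllers are built from a continuous nominal feedback $u_0$ and a positive definite $C^1$ function $V$, called $V_1$ in \cite{HLC}. Write $\partial_i=\partial/\partial z_i$, and let
\[
LV=\sum_{i<r}z_{i+1}\,\partial_iV+u_0\,\partial_rV
\]
be the derivative of $V$ along the nominal closed loop, in which $\dot z_r=u_0(z)$.

\smallskip
\noindent\textbf{(H2)} There are $c>0$, $\alpha\in(0,1)$ and a neighborhood $\hat U$ of the origin on which $LV\le-cV^\alpha$ and
\begin{equation}\label{signs}
u_0\,\partial_rV\le0,\qquad u_0=0\ \Rightarrow\ \partial_rV=0 .
\end{equation}

We set $\sign(0)=[-1,1]$ and let $\varphi,\gamma$ range over their intervals. Each closed loop below is then a differential inclusion, and its locally absolutely continuous solutions include all Filippov solutions. Its right-hand side is upper semicontinuous, with nonempty compact convex values. Hence solutions exist, and they can be continued as long as they stay in a compact subset of the domain \cite[\S7]{Filippov}. Solutions are taken to be maximal, and differential inequalities are meant almost everywhere. We write $x_+=\max(x,0)$ and abbreviate $V(z(t))$ to $V(t)$.

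\section{Analysis of the robust controller}
Both controllers of \cite{HLC} have the form $u=a\,u_0+b\sign(u_0)$, with possibly variable coefficients $a,b\ge0$. By \eqref{signs}, $\sign(u_0)\,\partial_rV=-|\partial_rV|$, whichever value the sign takes at $0$. Therefore, while $z\in\hat U$,
\begin{align}
\dot V&=LV+\partial_rV\,(\varphi+\gamma u-u_0)\notag\\
&\le-cV^\alpha+|\partial_rV|\bigl[\bar\varphi+(1-\gamma_ma)|u_0|-\gamma_mb\bigr].\label{basic}
\end{align}

We also use the usual settling time estimate \cite{BB00}. Put $\tau(v)=v^{1-\alpha}/(c(1-\alpha))$. If $\dot V\le-cV^\alpha$ on $[s,t]$, then
\begin{equation}\label{settle}
t-s\ge\tau(V(s))\quad\Longrightarrow\quad V(t)=0 .
\end{equation}
Indeed, $V$ is nonincreasing, and $\tau(V)$ decreases at rate at least $1$ while $V>0$.

\begin{theorem}[{\cite[Theorem 2]{HLC}}]\label{robust}
Under (H1) and (H2), the feedback $u=(u_0+\bar\varphi\sign(u_0))/\gamma_m$ makes the origin of System \eqref{sys} finite time stable. The stability is global if $\hat U=\mathbb R^r$ and $V$ is radially unbounded.
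\end{theorem}

\begin{proof}[Proof of Theorem \ref{robust}]
The bracket in \eqref{basic} vanishes, so $\dot V\le-cV^\alpha$ in $\hat U$. Thus the origin is stable, and a solution starting near it (anywhere, in the global case) stays in a compact subset of $\hat U$. By \eqref{settle}, this solution is zero for $t\ge\tau(V(0))$.
\end{proof}

\section{Adaptive Controller}
From now on, the constants in (H1) are not available to the controller. Fix $\varepsilon,\kappa,\delta,k>0$ and $\eta\in(0,1)$. The adaptive law of \cite{HLC} is
\begin{equation}\label{law}
\begin{aligned}
u&=(\kappa+\delta|u_0|)\,u_0+\hat\varphi\sign(u_0),\\
\dot{\hat\varphi}&=k\,\nu_\varepsilon(V)-(1-\nu_\varepsilon(V))\,|\hat\varphi|^\eta\sign(\hat\varphi),
\end{aligned}
\end{equation}
with $\hat\varphi(0)=0$ and $\nu_\varepsilon(v)=\min\{1,(2v/\varepsilon-1)_+\}$. The gain $\hat\varphi$ is $C^1$ and cannot decrease while it is negative. So $\hat\varphi\ge0$, and consequently $\dot{\hat\varphi}\le k$, with equality when $V\ge\varepsilon$.

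\smallskip
\noindent\textbf{(H3)} $V$ is defined on $\mathbb R^r$ and homogeneous: there are $p_1,\dots,p_r,d>0$ such that, for all $\lambda>0$ and all $z$,
\[
V(\lambda^{p_1}z_1,\dots,\lambda^{p_r}z_r)=\lambda^dV(z).
\]

We recall two standard consequences of (H3), cf.\ \cite{BB05}. First, $V$ has a positive minimum on the unit sphere, so by dilation its sublevel sets are compact. Second,
\begin{equation}\label{hom}
|\partial_rV|\le c'V^{\alpha'},
\end{equation}
where $\alpha'=1-p_r/d$ and $c'=\max_{V=1}|\partial_rV|$, because both sides are homogeneous of degree $d-p_r$. The continuous function $\partial_rV$ vanishes at $0$ but not on the whole $z_r$-axis, so this degree is positive. Hence $0<\alpha'<1$ and $c'>0$.

The constants $\bar\Phi$ and $\Delta$ below are those of \cite{HLC}:
\begin{gather*}
\bar\Phi=\frac1{\gamma_m}\Bigl(\bar\varphi+\frac{(\kappa\gamma_m-1)^2}{4\gamma_m\delta}\Bigr),\quad
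A=\frac{c'(1-\alpha')\gamma_m}{2k},\\
\Delta=\bigl(\varepsilon^{1-\alpha'}+A\bar\Phi^2\bigr)^{\frac1{1-\alpha'}},\quad
T=\frac{\Delta^{1-\alpha}}{c(1-\alpha)} .
\end{gather*}

\begin{theorem}\label{main}
Assume (H1), (H3), and (H2) with $\hat U=\mathbb R^r$. Then every solution of System \eqref{sys} under the law \eqref{law} exists for all $t\ge0$ and satisfies:
\begin{itemize}
\item[(i)] $V\le\varepsilon$ at arbitrarily large times, and $V(t)\le\Delta$ for all $t\ge t_1$, where $t_1$ is the first time at which $V\le\varepsilon$;
\item[(ii)] $0\le\hat\varphi(t)\le\bar\Phi+kT$ for all sufficiently large $t$.
\end{itemize}
In particular, the conclusions of \cite[Theorem 3]{HLC} hold:
\begin{equation}\label{orig}
\begin{gathered}
\liminf_{t\to\infty}V\le\varepsilon,\qquad \limsup_{t\to\infty}V\le\Delta,\\
\limsup_{t\to\infty}|\hat\varphi|\le2\bar\Phi+kT .
\end{gathered}
\end{equation}
\end{theorem}

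\begin{proof}[Proof of Theorem \ref{main}]
With $x=|u_0|$, the bracket in \eqref{basic} equals $\bar\varphi+(1-\kappa\gamma_m)x-\gamma_m\delta x^2-\gamma_m\hat\varphi$. Its maximum over $x\in\mathbb R$ is $\gamma_m(\bar\Phi-\hat\varphi)$. By \eqref{hom},
\begin{equation}\label{diss}
\dot V\le-cV^\alpha+c'\gamma_mV^{\alpha'}(\bar\Phi-\hat\varphi)_+ .
\end{equation}

(i) Consider
\[
W=V^{1-\alpha'}+A\,(\bar\Phi-\hat\varphi)_+^2 .
\]
Call a maximal time interval on which $V>\varepsilon$ an \emph{excursion}. On an excursion $\dot{\hat\varphi}=k$, so the second term of $W$ has derivative $-c'(1-\alpha')\gamma_m(\bar\Phi-\hat\varphi)_+$. This cancels the contribution of the last term of \eqref{diss}, and leaves
\begin{equation}\label{W}
\dot W\le-c(1-\alpha')V^{\alpha-\alpha'}<0 .
\end{equation}
Thus $V^{1-\alpha'}\le W(s)$ throughout an excursion starting at time $s$. Unless the excursion contains the time $0$, we have $V(s)=\varepsilon$ and hence
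\[
W(s)\le\varepsilon^{1-\alpha'}+A\bar\Phi^2=\Delta^{1-\alpha'} .
\]
So $V$ is bounded, and $V\le\Delta$ outside a possible excursion containing $0$. As $0\le\hat\varphi\le kt$, the solution exists for all $t\ge0$. On each excursion $V$ lies between two positive constants, so \eqref{W} bounds $\dot W$ above by a negative constant. Since $W\ge0$, every excursion ends. This proves (i).

(ii) Suppose that $\hat\varphi(t)\ge\bar\Phi+kT$ at some time $t\ge t_1+T$. Since $\dot{\hat\varphi}\le k$, we have $\hat\varphi\ge\bar\Phi$ on $[t-T,t]$, and \eqref{diss} gives $\dot V\le-cV^\alpha$ there. As $V(t-T)\le\Delta$ and $T=\tau(\Delta)$, \eqref{settle} yields $V(t)=0$. Therefore
\[
\dot{\hat\varphi}(t)=-\hat\varphi(t)^\eta\le-\bar\Phi^\eta<0 .
\]
After time $t_1+T$, the gain thus falls at rate at least $\bar\Phi^\eta$ whenever it is at or above $\bar\Phi+kT$. It gets below this level in finite time and cannot cross it again.
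\end{proof}

The statement in \cite{HLC} allows (H2) to hold only near the origin. It also takes $u_0$ to be a homogeneous controller, and asserts \eqref{orig} for some $c'>0$. Homogeneity of the controller is understood, as usual, as homogeneity of the nominal closed loop for the dilations of (H3): for some $q$, one has $p_{i+1}=p_i+q$ for $i<r$, and $u_0$ is homogeneous of degree $p_r+q$. This version reduces to Theorem \ref{main}.

\begin{corollary}\label{local}
Assume (H1)--(H3) with any $\hat U$, and let the nominal closed loop be homogeneous. Then, for every $z(0)\in\mathbb R^r$, solutions exist for all $t\ge0$ and satisfy (i). They also satisfy (ii) and \eqref{orig} once $c'$ is replaced, in the definitions of $\Delta$ and $T$, by a sufficiently large constant independent of the solution.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{local}]
By dilation, \eqref{signs} holds everywhere and $LV<0$ away from $0$. The function $LV$ is continuous, zero at $0$, and homogeneous of degree $d+q$. So $\alpha_0=(d+q)/d$ is positive, and compactness of $\{V=1\}$ gives $c_0,C_0>0$ with
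\[
c_0V^{\alpha_0}\le-LV\le C_0V^{\alpha_0}\quad\text{on }\mathbb R^r .
\]
Near $0$ we get $cV^\alpha\le C_0V^{\alpha_0}$, whence $\alpha_0\le\alpha<1$. Theorem \ref{main} therefore applies with $(c_0,\alpha_0)$ in place of $(c,\alpha)$. This leaves $\Delta$ unchanged and replaces $T$ by a constant $T_0$. Since $\Delta$ and $T$ increase to infinity with $c'$, it suffices to enlarge $c'$ until $T\ge T_0$.
\end{proof}

\noindent\textbf{Discussion:} The positive part in $W$ is what separates the two bounds. With the full square $(\bar\Phi-\hat\varphi)^2$, an excursion that starts with a large gain would start with a large $W$, and the state bound would require a gain bound first. With the positive part, $\hat\varphi\ge0$ is enough. Note also that the transition band $\varepsilon/2<V<\varepsilon$ of the adaptation law needs no separate analysis.

Under the hypotheses of Theorem \ref{main}, the entry times are explicit. Before $t_1$ one has $\hat\varphi=kt$ and $V\le M:=W(0)^{1/(1-\alpha')}$. As in \cite[Proposition 1]{CHL}, \eqref{diss} and \eqref{settle} then give $t_1\le\bar\Phi/k+\tau(M)$. Moreover, $\hat\varphi(t_1+T)\le kt_1+kT$, so (ii) holds for all $t\ge t_1+T+kt_1/\bar\Phi^\eta$.

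\section{Conclusions}
The adaptive theorem of \cite{HLC} follows from the scalar inequality \eqref{diss} in two steps: differentiating $W$ outside the target set, and looking back one settling time from an instant where the gain is large. The argument applies to every solution of the differential inclusion. When (H2) holds globally, it needs homogeneity of $V$ only, keeps the original overshoot bound, and lowers the gain bound by $\bar\Phi$.

\end{document}
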